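# A Short Proof of the Chen–Wan Convergence Theorem for Logarithm-Exponential Smoothing of Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wan studied a logarithm-exponential smoothing of mathematical programs with complementarity constraints (MPCC). Their main theorem states that, as the smoothing parameter tends to zero, an accumulation point of stationary points of the smooth problems is M-stationary, provided that the MPCC cone-continuity property holds there and the multipliers satisfy a support condition. We prove this theorem in a few lines from the definitions. The key observation is that the support condition forces every multiplier of the smoothed constraints to be zero. We also give a direct proof of their companion result that MPCC-MFCQ implies MFCQ at nearby feasible points of the smooth problems, for small parameters. Cone continuity is understood in the sense of Ramos, whom they cite; an example shows that a sign rule missing from their printed definition must be restored.

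## 1. Introduction

Let $f:R^n\to R$, $g:R^n\to R^m$, $h:R^n\to R^p$, and $G,H:R^n\to R^l$ be of class $C^1$. The associated mathematical program with complementarity constraints (MPCC) is

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\\
& G(x)\ge 0,\quad H(x)\ge 0,\quad G(x)^TH(x)=0 .
\end{aligned}\tag{1}
$$

The complementarity constraints violate the Mangasarian–Fromovitz constraint qualification (MFCQ), so (1) is often replaced by a family of more regular problems. Examples include the relaxation schemes in [2, 3], the entropic regularization in [4], and the smoothing methods in [5]. Limits of such approximations can be studied through the MPCC cone-continuity property (MPCC-CCP) of Ramos [6], also known as AM-regularity [7, 8].

Chen and Wan [1] retain $G\ge0$ and $H\ge0$ and replace $G^TH=0$ by logarithm-exponential inequalities. An equivalent form of these inequalities appears in [5, Section 4]. Their main result [1, Theorem 17] gives M-stationarity of accumulation points under two assumptions: MPCC-CCP holds at the limit, and the multiplier of the $i$th smoothed constraint vanishes whenever $G_i$ and $H_i$ are both positive at the iterate.

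Their proof, the only earlier one known to us, expands the gradient of the smoothing function and builds two new multiplier sequences. It then splits each of three index sets into four subsets, one of the three being treated by symmetry. Finally, it invokes a result of [6] on approximate stationarity.

We show that these steps can all be omitted. The $i$th smoothed constraint can be active *only* where $G_i$ and $H_i$ are both positive, so the support condition makes its multiplier zero in every case. The remaining multipliers already have the signs required for M-stationarity, and the definition of MPCC-CCP finishes the proof. We also verify that the limit is feasible, which the original proof leaves implicit.

The ingredients are known. The bounds on the smoothing function are standard (see, e.g., [9]), and the fact about its active set is contained in [1, (42)–(43)]. The final passage to the limit is the usual application of cone continuity [6, 7], [10, Theorem 2.5]. Our contribution is to notice that the smoothing multipliers vanish, which removes the multiplier construction and the case analysis. No external result on MPCCs is used in our proofs.

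Section 2 fixes the definitions. Section 3 contains the proofs; the main result is Theorem 7, which depends only on Lemma 5. Section 4 gives two examples concerning its hypotheses, and Section 5 concludes.

We write $\operatorname{supp}(a)=\{i:a_i\ne0\}$ for a vector $a$, and $I_u(x)=\{i:u_i(x)=0\}$ for a continuous vector function $u$. By continuity,

$$
I_u(x)\subseteq I_u(x^*)\quad\text{for all $x$ sufficiently close to $x^*$.}\tag{2}
$$

## 2. Preliminaries and the Smoothing Approach

We begin with the constraint qualifications and the stationarity concept.

*Definition 1.* A smooth nonlinear program satisfies *MFCQ* at a feasible point if the gradients of the equality constraints are linearly independent and some vector $d$ orthogonal to them satisfies $\nabla c^Td<0$ for every active inequality $c\le0$.

*Definition 2* (see [3]). A feasible point $x^*$ of (1) satisfies *MPCC-MFCQ* if the vectors

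$$
\nabla h_j(x^*)\ (1\le j\le p),\quad \nabla G_i(x^*)\ (i\in I_G(x^*)),\quad \nabla H_i(x^*)\ (i\in I_H(x^*))\tag{3}
$$

are linearly independent and some $d^0$ orthogonal to them satisfies $\nabla g_i(x^*)^Td^0<0$ for all $i\in I_g(x^*)$.

For $y=(\lambda,\mu,\alpha,\beta)\in R^m_+\times R^p\times R^l\times R^l$, put

$$
V(x,y)=\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{j=1}^p\mu_j\nabla h_j(x)-\sum_{i=1}^l\bigl(\alpha_i\nabla G_i(x)+\beta_i\nabla H_i(x)\bigr).
$$

Given a feasible point $x^*$ of (1), let $K(x)$ be the set of all $V(x,y)$ for which $y$ obeys the support rule

$$
\operatorname{supp}(\lambda)\subseteq I_g(x^*),\quad \operatorname{supp}(\alpha)\subseteq I_G(x^*),\quad \operatorname{supp}(\beta)\subseteq I_H(x^*)\tag{4}
$$

and the sign rule

$$
\alpha_i\beta_i=0\quad\text{or}\quad \alpha_i,\beta_i>0\qquad\text{for each } i\in I_G(x^*)\cap I_H(x^*).\tag{5}
$$

*Definition 3* (see [3, 6]). Let $x^*$ be feasible for (1).

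(a) The point $x^*$ is *M-stationary* if $-\nabla f(x^*)\in K(x^*)$.

(b) *MPCC-CCP* holds at $x^*$ if $K$ is outer semicontinuous there; that is, $x^k\to x^*$, $v^k\in K(x^k)$, and $v^k\to v$ imply $v\in K(x^*)$.

*Remark 4.* Part (a) is [1, Definition 7(b)] in compact notation. Part (b) is the condition of Ramos [6, Definition 3.9]. Chen and Wan take their definition from Ramos, but their formula (20) omits (5). The result of Ramos that they apply [1, Lemma 12] concerns the cone with (5), and Example 11 below shows that their theorem would be false without it. We therefore treat the omission as a misprint.

For $\varepsilon>0$ and $i=1,\dots,l$, the smoothing function of [1] is

$$
\phi_{\varepsilon,i}(x)=G_i(x)+H_i(x)-\varepsilon\ln\bigl(e^{G_i(x)/\varepsilon}+e^{H_i(x)/\varepsilon}\bigr),
$$

and the smooth problem is

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\quad G(x)\ge 0,\quad H(x)\ge 0,\\
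& \phi_{\varepsilon,i}(x)\le0,\quad i=1,\dots,l .
\end{aligned}\tag{6}
$$

A feasible point $x$ of (6) is *stationary* if there are multipliers $y=(\lambda,\mu,\alpha,\beta)$ and $\gamma$ such that

$$
\nabla f(x)+V(x,y)+\sum_{i=1}^l\gamma_i\nabla\phi_{\varepsilon,i}(x)=0,\tag{7}
$$

where $\lambda,\alpha,\beta,\gamma\ge0$ and the multiplier of each inequality inactive at $x$ is zero.

## 3. Convergence Analysis

We first compare the smoothing function with the minimum.

**Lemma 5.** *For all $x$, all $i$, and all $\varepsilon>0$,*

$$
\phi_{\varepsilon,i}(x)<\min\{G_i(x),H_i(x)\}\le\phi_{\varepsilon,i}(x)+\varepsilon\ln2 .\tag{8}
$$

*Proof.* Factoring the larger exponential out of the logarithm gives

$$
\min\{G_i,H_i\}-\phi_{\varepsilon,i}=\varepsilon\ln\bigl(1+e^{-|G_i-H_i|/\varepsilon}\bigr)\in(0,\varepsilon\ln 2].\qquad\square
$$

The next statement is the companion result [1, Theorem 16]; analogues for other relaxations appear in [3]. It is not needed for the main theorem. We prove it by constructing an MFCQ direction, which avoids the dual characterizations of MFCQ used in [1].

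**Theorem 6.** *If MPCC-MFCQ holds at a feasible point $x^*$ of (1), then there are a neighborhood $U$ of $x^*$ and $\bar\varepsilon>0$ such that, for $0<\varepsilon<\bar\varepsilon$, Problem (6) satisfies MFCQ at all its feasible points in $U$.*

*Proof.* Otherwise there are $\varepsilon_k\to0$ and points $x^k\to x^*$, feasible for (6) with $\varepsilon=\varepsilon_k$, at which MFCQ fails. Passing to a subsequence, assume that $J=\{i:\phi_{\varepsilon_k,i}(x^k)=0\}$ does not depend on $k$. Put $s_i=-1$ for $i\in J$ and $s_i=1$ otherwise. Since the vectors (3) are independent, there is $d$ with $h'(x^*)d=0$ and

$$
\nabla G_i(x^*)^Td=s_i\ \ (i\in I_G(x^*)),\qquad \nabla H_i(x^*)^Td=s_i\ \ (i\in I_H(x^*)).
$$

Adding a large positive multiple of $d^0$, we also obtain $\nabla g_i(x^*)^Td<0$ for $i\in I_g(x^*)$. For large $k$, the Jacobian $A_k=h'(x^k)$ has full row rank, and

$$
d^k=d-A_k^T(A_kA_k^T)^{-1}A_kd
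$$

satisfies $A_kd^k=0$ and $d^k\to d$. (If $p=0$, take $d^k=d$.)

We check the inequalities active at $x^k$ for large $k$. By (2) and continuity, $\nabla g_i(x^k)^Td^k<0$ for $i\in I_g(x^k)$. If $G_i(x^k)=0$, then $i\in I_G(x^*)$ by (2) and $i\notin J$ by (8), so $\nabla G_i(x^k)^Td^k>0$. The same holds for $H_i$. For $i\in J$, use

$$
\nabla\phi_{\varepsilon,i}=\frac{\nabla G_i}{1+e^{(G_i-H_i)/\varepsilon}}+\frac{\nabla H_i}{1+e^{(H_i-G_i)/\varepsilon}},\tag{9}
$$

where the two weights are positive and sum to one. If one of $G_i,H_i$ vanishes at $x^*$, its derivative at $x^k$ along $d^k$ tends to $-1$. If it is positive at $x^*$, then the other function vanishes there, so its weight tends to zero while its derivative stays bounded. Hence $\nabla\phi_{\varepsilon_k,i}(x^k)^Td^k\to-1$. Thus MFCQ holds at $x^k$ for large $k$, a contradiction. $\square$

We now prove the main result, [1, Theorem 17].

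**Theorem 7.** *Let $\varepsilon_k>0$ tend to zero, and let $x^k$ be a stationary point of (6) for $\varepsilon=\varepsilon_k$, with multipliers $y^k=(\lambda^k,\mu^k,\alpha^k,\beta^k)$ and $\gamma^k$. Assume that*

$$
\{i:G_i(x^k)>0,\ H_i(x^k)>0\}\cap\operatorname{supp}(\gamma^k)=\emptyset\quad\text{for all }k.\tag{10}
$$

*Then every accumulation point $x^*$ of $\{x^k\}$ is feasible for (1), and it is M-stationary if MPCC-CCP holds at $x^*$.*

*Proof.* Pass to a subsequence with $x^k\to x^*$. The constraints of (6) and the bound (8) give

$$
0\le\min\{G_i(x^k),H_i(x^k)\}\le\varepsilon_k\ln2,
$$

so $x^*$ is feasible for (1) by continuity.

If $\gamma_i^k>0$, then $\phi_{\varepsilon_k,i}(x^k)=0$. By (8), both $G_i(x^k)$ and $H_i(x^k)$ are then positive, contrary to (10). Hence $\gamma^k=0$, and (7) becomes

$$
-\nabla f(x^k)=V(x^k,y^k).
$$

The vector $y^k$ satisfies (5) because $\alpha^k,\beta^k\ge0$. It satisfies (4) for large $k$ by (2), since inactive constraints have zero multipliers. Therefore $-\nabla f(x^k)\in K(x^k)$ for large $k$, and MPCC-CCP gives $-\nabla f(x^*)\in K(x^*)$. $\square$

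*Remark 8.* The proof shows that (10) is equivalent to $\gamma^k=0$. Thus Theorem 7 concerns iterates that remain stationary when the smoothed constraints are deleted from (6).

This completes the proofs of the two theorems of [1]. One further estimate allows nonzero smoothing multipliers.

**Proposition 9.** *Theorem 7 remains true if (10) is replaced by the weaker condition*

$$
\gamma_i^k\,e^{-|G_i(x^k)-H_i(x^k)|/\varepsilon_k}\longrightarrow0,\qquad i=1,\dots,l.\tag{11}
$$

*Proof.* As before, we may assume $x^k\to x^*$; then $x^*$ is feasible, and $y^k$ satisfies (4) and (5) for large $k$. Consider an index with $\gamma_i^k>0$. By (8), $G_i(x^k)$ and $H_i(x^k)$ are positive, so $\alpha_i^k=\beta_i^k=0$.

Suppose that $G_i(x^k)\le H_i(x^k)$. Then $G_i(x^k)\le\varepsilon_k\ln2$, which for large $k$ forces $i\in I_G(x^*)$. Replacing $(\alpha_i^k,\beta_i^k)$ by $(-\gamma_i^k,0)$ therefore preserves (4) and (5). Moreover, (9) gives, at $x^k$,

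$$
\gamma_i^k\|\nabla\phi_{\varepsilon_k,i}-\nabla G_i\|\le\gamma_i^k e^{-|G_i-H_i|/\varepsilon_k}\,\|\nabla H_i-\nabla G_i\|,
$$

and the right side tends to zero by (11). If $H_i(x^k)<G_i(x^k)$, use $(0,-\gamma_i^k)$ in the same way. By (7), the modified multipliers $\tilde y^k$ satisfy $V(x^k,\tilde y^k)\to-\nabla f(x^*)$. Since $V(x^k,\tilde y^k)\in K(x^k)$ for large $k$, MPCC-CCP gives the conclusion. $\square$

For instance, (11) holds if $x^k\to x^*$, the sequence $\{\gamma^k\}$ is bounded, and $I_G(x^*)\cap I_H(x^*)=\emptyset$.

## 4. Examples

Condition (10) is a hypothesis of [1, Theorem 17], although the abstract of [1] does not mention it. The first example shows that it cannot simply be deleted. The second justifies Remark 4. In both, $\varepsilon_k$ is any positive sequence tending to zero.

*Example 10.* In $R^2$, take $f=-x_1-x_2$, $G=x_1$, and $H=x_2$, with no other constraints. At $x^k=(\varepsilon_k\ln2,\varepsilon_k\ln2)$, the smoothed constraint is active with gradient $(1/2,1/2)$. Thus $x^k$ is stationary with $\gamma^k=2$ and $\alpha^k=\beta^k=0$.

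For the limit $x^*=0$, the cone $K(x)$ is the union of the coordinate axes and the nonpositive quadrant. It is closed and independent of $x$, so MPCC-CCP holds. However, $-\nabla f(0)=(1,1)\notin K(0)$, so the limit is not M-stationary.

*Example 11.* In $R^3$, take

$$
f=-x_1-x_2,\qquad g=x_3(x_1+x_2),\qquad G=(x_1,x_3),\qquad H=(x_2,x_3),
$$

with no constraint $h$. At $x^k=(0,0,\varepsilon_k/2)$, the two smoothing functions equal $-\varepsilon_k\ln2$ and $\varepsilon_k(1/2-\ln2)$, both negative. Also, $g(x^k)=0$ and $\nabla g(x^k)=(\varepsilon_k/2)(1,1,0)$. Hence $x^k$ is stationary with $\lambda^k=2/\varepsilon_k$ and all other multipliers zero, and (10) holds.

The limit is $x^*=0$. If (5) is omitted from the definition of $K$, the resulting cone equals $R^3$ for every $x$ and is therefore outer semicontinuous. But $\nabla g(0)=0$, so the equation $-\nabla f(0)=V(0,y)$ forces $\alpha_1=\beta_1=-1$. The limit is not M-stationary.

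If cone continuity is assumed for the cone without (5), the proof of Theorem 7 still applies to that cone. It then yields multipliers subject only to (4), which is W-stationarity in the sense of [1, Definition 7(a)].

## 5. Final Remarks

Under MPCC-CCP and the support condition (10), the convergence theorem of Chen and Wan follows from the two inequalities in (8). One makes the limit feasible, and the other makes the smoothing multipliers vanish. The proof uses no formula for the gradient of the smoothing function, so Theorem 7 holds for any $C^1$ smoothing that satisfies (8), even with $\varepsilon\ln2$ replaced by another bound tending to zero with $\varepsilon$.
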